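# Maximizing Weakly Submodular, Approximately Subadditive Functions over p-Independence Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a non-negative, possibly non-monotone, $\gamma$-weakly submodular function over a $p$-independence system of rank $r$. Yang et al. [23] gave an approximation ratio with leading term $p/(\gamma^2\check\gamma c(1-\check\alpha))$, where $\check\gamma$ is the supermodularity ratio, $\check\alpha$ is the inverse generalized curvature, and $c$ is the zero order approximate submodularity coefficient. Taking $c$ over collections of any number of sets, we give a randomized polynomial-time algorithm with ratio
$$\frac{p}{\gamma c}+O\!\left(\frac{p^{2/3}\log(2p\Lambda)}{\gamma^2c}\right),\qquad \Lambda=\frac{\min\{r,1/\check\gamma\}}{\gamma}.$$
Thus $\check\alpha$ disappears, and $\check\gamma$ enters only through a logarithm outside the leading term. The leading term is optimal as a function of $\gamma$ and $c$: for all $p>1$ and $\gamma,c\in(0,1)$, improving on $p/(\gamma c)$ by a constant factor takes exponentially many oracle queries, even for monotone functions.

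**Keywords:** Approximation algorithms · Weak submodularity · Independence systems · Query complexity

## 1 Introduction

The $p$-independence systems include matchings and intersections of $p$ matroids. Over such a system, the greedy algorithm has ratio $p+1$ for monotone submodular functions [13]. Objectives in feature selection and related problems are often only approximately submodular [9, 20], and several parameters are used to measure the deviation. We ask which of them govern the approximation ratio.

Yang et al. [23, Theorem 3] used four parameters and obtained, for fixed parameter values, the ratio¹
$$\frac{p}{\gamma^2\,\check\gamma\, c\,(1-\check\alpha)}+O(\sqrt p).\tag{1}$$
Short greedy arguments, recalled in Sect. 4.1, give the ratios $p/(\gamma\check\gamma)$ and, for monotone functions, $1+p/(1-\check\alpha)$. All three bounds grow linearly in $1/\check\gamma$ or in $1/(1-\check\alpha)$, and these quantities can be unbounded for functions arbitrarily close to submodular ones. We remove this linear dependence. Throughout, ratios are at least 1 and refer to the expected value of the output.

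¹ We read the last factor in that theorem as $1+O(1/\sqrt p)$. As printed, it is negative for large $p$.

### 1.1 Our Contributions

Let $f$ be non-negative and $\gamma$-weakly submodular in the sense of [22], which allows non-monotone functions. Let $\Lambda=\min\{r,1/\check\gamma\}/\gamma$. For monotone $f$ one may instead take $\Lambda=1/(1-\check\alpha)$.

- Let $c$ bound the zero order coefficient for any number of sets. For every $\epsilon\in(0,1]$ we obtain the ratio
$$\frac{(1+\epsilon)^3}{\gamma c}\left(p+\frac{3+\ln(\Lambda/\epsilon)}{\epsilon^2\gamma}\right)$$
in expected polynomial time (Theorem 4). For fixed $\gamma$ and $\ln\Lambda=o(p)$, this gives $(1+o(1))\,p/(\gamma c)$.
- If only the two-set coefficient $c_2$ is bounded, then for fixed $\gamma$ and $c_2$ the ratio is $p$ times a polylogarithmic function of $\Lambda$ (Corollary 1).
- For $p>1$ and $\gamma,c\in(0,1)$, the ratio $(1-\epsilon)p/(\gamma c)$ requires $2^{\Omega(n)}$ queries on $n$ elements (Theorem 5). For $p\ge2$, the hard instances have $\Lambda$ bounded independently of $p$ and $n$. In particular, $\gamma<1$ alone gives no constant ratio for any $p>1$, although it does for matroids.

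The algorithm builds a valuable set that need not be independent. It covers almost all of this set by a few independent sets and keeps the best piece. The weight left uncovered decays exponentially in the number of pieces, which is why $\Lambda$ costs only a logarithm.

### 1.2 The Organization

Section 2 reviews earlier work and Sect. 3 fixes the definitions. Sections 4.1–4.3 analyze three subroutines, which Sect. 4.4 combines into the main algorithm. Section 5 proves the lower bound, and Sect. 6 lists open questions.

## 2 Related Works

**Non-monotone Submodular Optimization.** Gupta et al. [17] gave the first $O(p)$ ratio over $p$-independence systems. Feldman et al. [11] obtained $p+O(\sqrt p)$, and Cui et al. [8] obtained $(1+\sqrt p)^2$ with randomization. No ratio below $p$ is possible with polynomially many queries [2]. We do not improve these results for submodular functions.

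**Non-submodular Maximization.** Das and Kempe [9] introduced the submodularity ratio. For monotone functions under a cardinality constraint, their greedy guarantee is optimal [18]. Santiago and Yoshida [22] extended the notion to non-monotone functions under the same constraint. Khanna et al. [20] combined it with a subadditivity ratio to analyze distributed greedy selection.

For monotone functions over a matroid, Chen et al. [7] obtained the ratio $(1+1/\gamma)^2$, recently improved by Fu et al. [14]. Feldman and Ward [12] showed that the standard greedy algorithm has no constant ratio there. Bogunovic et al. [3] introduced $\check\gamma$ and $\check\alpha$, and Gong et al. [15] analyzed the greedy algorithm under several matroids with a parameter equivalent to $\check\alpha$. The closest work to ours is [23].

**Techniques.** Counting spanned elements is the classical way to analyze greedy algorithms on $p$-independence systems [13, 19], and it also yields contention resolution schemes [6, 16]. Our priorities are modeled on the perturbed greedy algorithm of Aggarwal et al. [1]. Letting a failed rounding produce a violated constraint is the round-or-cut method [5], which we implement by online gradient ascent [24]. We handle non-monotonicity by a continuous-time form of [22, Lemma 2.3], which builds on [4]. The lower bound hides a random optimum, as in [2, 10, 18].

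## 3 Preliminaries

Let $V$ have $n$ elements and let $f:2^V\to\mathbb R_+$. Write $f_A(B)=f(A\cup B)-f(A)$ and $f_A(e)=f_A(\{e\})$, so $f_A(e)=0$ for $e\in A$. For $x\in\mathbb R^V$ write $x(A)=\sum_{e\in A}x_e$. For a real $t$, let $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

**Definition 1.** A non-empty down-closed family $\mathcal I\subseteq2^V$ is a *$p$-independence system* if, for every $X\subseteq V$, the sizes of any two bases (maximal independent subsets) of $X$ are within a factor $p$. Its *rank* $r$ is the largest size of an independent set.

We discard elements that are dependent as singletons. Let $OPT$ maximize $f$ over $\mathcal I$, and let $x^*$ be its indicator vector.

**Definition 2 ([22]).** For $\gamma\in(0,1]$, the function $f$ is *$\gamma$-weakly submodular* if, for all disjoint $A,B$,
$$\sum_{e\in B}f_A(e)\ge\min\{\gamma f_A(B),\,f_A(B)/\gamma\}.$$

**Definition 3 ([23]).** For $j\ge2$, let $c_j$ be the largest number in $[0,1]$ such that, for all $A_1,\dots,A_j\subseteq V$,
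$$\sum_i f(A_i)\ge c_j\Big[f\Big(\bigcup_iA_i\Big)+f\Big(\bigcap_iA_i\Big)\Big].$$
We say that $f$ has *zero order coefficient at least $c$* if $c_j\ge c$ for all $j\ge2$.

Our algorithm uses only the resulting approximate subadditivity. Our hard instances satisfy the full inequality.

**Definition 4 (after [3]).** Let $\check\gamma$ be the largest number in $[0,1]$ such that $f_\emptyset(B)\ge\check\gamma\sum_{e\in B}f_\emptyset(e)$ for every independent $B$ whose elements all have $f_\emptyset(e)>0$. For monotone $f$, let $\beta=1-\check\alpha$ be the largest number in $[0,1]$ such that $f_A(e)\ge\beta f_B(e)$ whenever $A\subseteq B$ and $e\notin B$.

In [23], the inequalities $\sum_{e\in B}f_A(e)\ge\gamma f_A(B)$ and $f_A(B)\ge\check\gamma\sum_{e\in B}f_A(e)$ are required for all disjoint $A,B$. These requirements are stronger than ours. Indeed, taking $|B|=1$ shows that either $\gamma<1$ or $\check\gamma<1$ then forces monotonicity, while $\gamma=\check\gamma=1$ forces modularity. Our class also contains non-monotone functions that are not submodular.

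Algorithms are given $p$, $\gamma$, a value oracle on $2^V$ and an independence oracle. We assume exact real arithmetic and exact sampling of exponential random variables.

**Lemma 1.** If $f$ is $\gamma$-weakly submodular, then for all $A,B\subseteq V$,
$$\gamma f_A(B)\le\sum_{e\in B}f_A(e)^+\qquad\text{and}\qquad\sum_{e\in V}f_A(e)^-\le f(A)/\gamma .\tag{2}$$

*Proof.* The first inequality is trivial if $f_A(B)\le0$. Otherwise it follows from Definition 2 applied to $B\setminus A$. For the second, apply Definition 2 to $B=\{e:f_A(e)<0\}$ and use $f_A(B)\ge-f(A)$. ∎

Put $v_0=\max\{f(\emptyset),\max_ef(\{e\})\}$ and $M=nv_0/\gamma$. By (2), every set $A$ satisfies
$$f(A)\le f(\emptyset)+n(v_0-f(\emptyset))/\gamma\le M.$$
We may therefore assume $v_0>0$.

For $S\in\mathcal I$, define the *span* $\operatorname{sp}(S)=S\cup\{e:S+e\notin\mathcal I\}$. It is monotone in $S$, and $\operatorname{sp}(\emptyset)=\emptyset$.

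**Lemma 2 (cf. [13, 19]).** Let $I\in\mathcal I$.

1. For every $S\in\mathcal I$, we have $|I\cap\operatorname{sp}(S)|\le p|S|$.
2. Let $G_0\subset\dots\subset G_\ell$ be independent sets with $|G_i|=i$, and let $d_1\ge\dots\ge d_\ell\ge0$. Put $\pi_e=d_i$ for the least $i$ with $e\in\operatorname{sp}(G_i)$, and $\pi_e=0$ if there is no such $i$. Then $\pi(I)\le p\sum_id_i$.

*Proof.* The set $S$ is a base of $\operatorname{sp}(S)$, and $I\cap\operatorname{sp}(S)$ extends to another base. This proves the first claim. For $y\ge0$, let $i(y)=|\{i:d_i>y\}|$. Then $\{e:\pi_e>y\}=\operatorname{sp}(G_{i(y)})$, so
$$\pi(I)\le\int_0^\infty p\,i(y)\,dy=p\sum_id_i.\qquad∎$$

## 4 Algorithms

### 4.1 A Greedy Majorant

We first compute a crude modular upper bound on $f$.

**Definition 5.** For $\Lambda\ge1$, a *$\Lambda$-majorant* is a pair $(G,u)\in\mathcal I\times\mathbb R_+^V$ such that
$$f(A)\le f(G)+u(A)\quad\text{for all }A\subseteq V,\qquad u(I)\le\Lambda p\,f(G)\quad\text{for all }I\in\mathcal I.$$

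**Theorem 1.** Let $f$ be $\gamma$-weakly submodular. In polynomial time one can compute a number $\Lambda\le\min\{r,1/\check\gamma\}/\gamma$ and a $\Lambda$-majorant. If $f$ is monotone and $\beta>0$ is given, one can also compute a $(1/\beta)$-majorant.

*Proof.* Let $w_e=f_\emptyset(e)^+$. Scan the elements of positive weight in non-increasing order of weight, adding each to a set $B$ if independence is preserved. Apply Lemma 2 to the prefixes of $B$, with $d_i$ the weight of the $i$-th element added. Every $e$ has $w_e\le\pi_e$, so $w(I)\le p\,w(B)$ for all $I\in\mathcal I$.

Let $G$ be the best of $\emptyset$, the singletons and $B$. Put $u=w/\gamma$ and $\Lambda=\max\{1,w(B)/(\gamma f(G))\}$. By (2), $(G,u)$ is a $\Lambda$-majorant. The bound on $\Lambda$ follows from $w(B)\le rv_0\le rf(G)$ and $\check\gamma\,w(B)\le f(G)$.

For monotone $f$, run the standard greedy algorithm until it reaches a base $G$ of $V$. Let $G_i$ be its prefixes and $\delta_i$ its successive gains. Apply Lemma 2 with $d_i=\min_{j\le i}\delta_j$, and put $u=\pi/\beta$. Then $u(I)\le pf(G)/\beta$ for all $I\in\mathcal I$.

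Suppose $e$ is first spanned by $G_i$. It was a candidate in every step $j\le i$, so $f_{G_{j-1}}(e)\le\delta_j$ for those $j$. Hence $f_X(e)\le d_i/\beta=u_e$ for all $X\supseteq G$. Adding the elements of $A$ one at a time gives $f(A)\le f(A\cup G)\le f(G)+u(A)$. ∎

The second construction shows that the standard greedy algorithm has ratio $1+p/\beta$. In the first, $f(OPT)\le f(\emptyset)+p\,w(B)/\gamma$ and $f(B)\ge f(\emptyset)+\check\gamma\,w(B)$, so $B$ has ratio $p/(\gamma\check\gamma)$. These are the two greedy bounds quoted in Sect. 1.

For the rest of Sect. 4, fix a $\Lambda$-majorant $(G,u)$ and parameters $\epsilon,q\in(0,1]$. Define
$$\lambda=\epsilon(p+1),\qquad k=\left\lceil\frac{\lambda q+\ln(\Lambda/\epsilon)}{\ln(1+\epsilon)}\right\rceil,\qquad \mathcal K=\{x\in[0,1]^V:\langle u,x\rangle\le\Lambda pf(G)\}.$$
Note that $x^*\in\mathcal K$.

For $x\in\mathcal K$, a *sample from $x$* is a random set $\Pi$ of points $(e,t)\in V\times[0,q]$. For each $e$, the times $t$ form a Poisson process of rate $x_e$, and these processes are independent. The expected number of points is at most $n$.

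### 4.2 Growing a Valuable Set

The first subroutine ignores the constraint.

**Algorithm 1.** Grow($\Pi$)

1. Set $U\leftarrow\emptyset$.
2. For each $(e,t)\in\Pi$ in increasing order of $t$, add $e$ to $U$ if $f_U(e)>0$.
3. Let $U_t$ be the set held at time $t$. Return $U=U_q$ and the vector $g$ with $g_e=\int_0^qf_{U_t}(e)^+\,dt$.

**Theorem 2.** If $f$ is $\gamma$-weakly submodular and $\Pi$ is a sample from $x\in\mathcal K$, then
$$\frac{\gamma q}{1+q/\gamma}\,f(OPT)\le(1+\gamma q)\,\mathbf E[f(U)]+\mathbf E\langle x^*-x,\,g\rangle .$$

*Proof.* The process $U_t$ is a finite Markov chain that jumps from $A$ to $A+e$ at rate $x_e$ when $f_A(e)>0$. So every set function $h$ satisfies
$$\frac{d}{dt}\mathbf E[h(U_t)]=\mathbf E\sum_{e:\,f_{U_t}(e)>0}x_e\,h_{U_t}(e).$$
Taking $h=f$ gives
$$\mathbf E[f(U)]=f(\emptyset)+\mathbf E\langle x,g\rangle\ge\mathbf E\langle x,g\rangle.\tag{3}$$

Now take $h(A)=f(OPT\cup A)$. Since $x_e\le1$, the second inequality in (2) shows that the derivative is at least $-\mathbf E[h(U_t)]/\gamma$. Therefore $\mathbf E[f(OPT\cup U_t)]\ge\exp(-t/\gamma)f(OPT)$.

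The first inequality in (2), together with $f(U_t)\le f(U)$, now gives
$$\mathbf E\langle x^*,g\rangle\ge\gamma\int_0^q\mathbf E\big[f(OPT\cup U_t)-f(U)\big]\,dt\ge\frac{\gamma q}{1+q/\gamma}f(OPT)-\gamma q\,\mathbf E[f(U)].$$
The last step uses $1-\exp(-s)\ge s/(1+s)$ with $s=q/\gamma$. Combining this with (3) proves the theorem. ∎

### 4.3 Packing the Sample

The second subroutine distributes the same sample among $k$ independent sets, called *bins*. It stops if it finds a set $C$ on which $x$ is larger than any independent set can be. The *priority* of a point is $v(e,t)=u_e\exp(-\lambda t)$. Positive priorities are almost surely distinct.

**Algorithm 2.** Pack($x,\Pi$)

1. Set $S_1,\dots,S_k\leftarrow\emptyset$ and $D\leftarrow\{e:u_e=0\}$.
2. Process the points $(e,t)\in\Pi$ with $u_e>0$ in decreasing order of priority:
   - If $e\in\operatorname{sp}(S_j)$ for all $j$, add $e$ to $D$.
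   - Otherwise add $e$ to the first bin $S_j$ with $e\notin\operatorname{sp}(S_j)$. If now $x(\operatorname{sp}(S_j))>(p+1)|S_j|$, halt and return the bins, $D$, and $C=\operatorname{sp}(S_j)$.
3. Return the bins, $D$, and $C=\emptyset$.

**Theorem 3.** Let $\Pi$ be a sample from $x\in\mathcal K$. The bins returned by Algorithm 2 are independent, and the following hold.

1. If $C=\emptyset$, every element occurring in $\Pi$ lies in $S_1\cup\dots\cup S_k\cup D$.
2. If $C\ne\emptyset$, then $\langle x-x^*,\mathbf 1_C\rangle\ge1$.
3. $\mathbf E[u(D)]\le f(G)$.

*Proof.* Independence and the first claim hold by construction. If $C=\operatorname{sp}(S_j)$, then $x^*(C)\le p|S_j|$ by Lemma 2. Hence $x(C)-x^*(C)>|S_j|\ge1$, which is the second claim.

For the third claim, let $W_j$ be the expected total priority of the processed points that enter none of the bins $1,\dots,j$. In particular, $W_0$ counts all processed points, so
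$$W_0\le\sum_ex_e\int_0^qv(e,t)\,dt\le\frac{\langle u,x\rangle}{\lambda}\le\frac{\Lambda f(G)}{\epsilon}.\tag{4}$$

For $y>0$, run the algorithm on the points of priority greater than $y$. Let $S_j^y$ be the resulting $j$-th bin. Let $a_y=0$ if this run halts in step 2, and $a_y=1$ otherwise. When $a_y=1$, every bin has passed its latest test, so
$$a_y\,x(\operatorname{sp}(S_j^y))\le(p+1)|S_j^y|.\tag{5}$$
The total priority of the points entering bin $j$ is $\int_0^\infty|S_j^y|\,dy$. Thus
$$W_{j-1}-W_j=\int_0^\infty\mathbf E|S_j^y|\,dy.\tag{6}$$

We use the Mecke formula [21, Theorem 4.1]. For a Poisson process $\Pi$ with non-atomic finite intensity $\mu$ and a measurable $h\ge0$, it states that
$$\mathbf E\sum_{\xi\in\Pi}h(\xi,\Pi\setminus\{\xi\})=\int\mathbf E[h(\xi,\Pi)]\,\mu(d\xi).$$
A point $(e,t)$ of priority $y$ contributes to $W_j$ only if $a_y=1$ and $e\in\operatorname{sp}(S_j^y)$. This event is determined by the points of higher priority. We apply the Mecke formula and then substitute $y=v(e,t)$, for which $dy=-\lambda y\,dt$:
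$$
\begin{aligned}
W_j&\le\sum_{e:\,u_e>0}x_e\int_0^qv(e,t)\,\Pr\big[a_{v(e,t)}=1,\ e\in\operatorname{sp}(S_j^{v(e,t)})\big]\,dt\\
&\le\frac1\lambda\int_0^\infty\mathbf E\big[a_y\,x(\operatorname{sp}(S_j^y))\big]\,dy\\
&\le\frac{p+1}{\lambda}\,(W_{j-1}-W_j).
\end{aligned}
$$
The last step uses (5) and (6). Since $\lambda=\epsilon(p+1)$, we get $W_j\le W_{j-1}/(1+\epsilon)$.

Every point satisfies $u_e\le\exp(\lambda q)\,v(e,t)$. By (4) and the choice of $k$,
$$\mathbf E[u(D)]\le\exp(\lambda q)\,W_k\le\exp(\lambda q)(1+\epsilon)^{-k}\,\frac{\Lambda f(G)}{\epsilon}\le f(G).\qquad∎$$

### 4.4 The Main Algorithm

If we could sample from $x^*$, packing would never halt early and the last term in Theorem 2 would vanish. Gradient ascent lets us do almost as well on average without knowing $x^*$. Put
$$N=\lceil4n^4/\gamma^2\rceil,\qquad\eta=\frac1{2M\sqrt N}.$$

**Algorithm 3.** Grow-and-Pack

1. Let $S$ be the best of $G$, $\emptyset$ and the singletons. Set $x\leftarrow0$.
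2. Repeat $N$ times:
   - Draw a sample $\Pi$ from $x$.
   - Compute $(U,g)\leftarrow\text{Grow}(\Pi)$ and $(S_1,\dots,S_k,D,C)\leftarrow\text{Pack}(x,\Pi)$.
   - Replace $S$ by the best of $S,\ U\cap S_1,\dots,U\cap S_k$.
   - Put $d=g-2M\mathbf 1_C$, and replace $x$ by the Euclidean projection of $x+\eta d$ onto $\mathcal K$.
3. Return $S$.

The output is always independent. The set $\mathcal K$ is a box intersected with one halfspace, so projection takes polynomial time. The expected running time is therefore polynomial in $n$, $p$, $1/\gamma$, $1/\epsilon$ and $\log\Lambda$. The algorithm does not need to know $c$.

**Lemma 3.** Let $f$ be $\gamma$-weakly submodular. Suppose that $\sigma\in(0,1]$ satisfies $\sigma f(A_0\cup\dots\cup A_k)\le\sum_{j=0}^kf(A_j)$ for all $A_0,\dots,A_k\subseteq V$. Then
$$\frac{f(OPT)}{\mathbf E[f(S)]}\le\frac{(1+\gamma q)(1+q/\gamma)(k+3)}{\gamma q\,\sigma}.$$

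*Proof.* Let $S$ denote the final output, and put $\theta=(1+\gamma q)/\sigma\ge1$. We claim that in every iteration
$$(1+\gamma q)f(U)\le\theta\big[(k+1)f(S)+u(D)\big]+2M\langle x-x^*,\mathbf 1_C\rangle.\tag{7}$$
If $C\ne\emptyset$, the left side is at most $2M$, and Theorem 3(2) gives (7). If $C=\emptyset$, the sets $U\cap S_1,\dots,U\cap S_k,U\cap D$ cover $U$. Hence
$$\sigma f(U)\le\sum_{j=1}^kf(U\cap S_j)+f(U\cap D)\le kf(S)+f(G)+u(D),$$
and (7) follows from $f(G)\le f(S)$.

Let $x^i$ and $d^i$ be the vectors used in iteration $i$. Apply Theorems 2 and 3(3) conditionally on $x^i$, take expectations, and combine them with (7). This gives
$$\frac{\gamma q}{1+q/\gamma}f(OPT)\le\theta(k+2)\,\mathbf E[f(S)]+\mathbf E\langle x^*-x^i,d^i\rangle.\tag{8}$$

We bound the last term by the standard regret argument [24]. Since $0\le g_e\le M$, we have $\|d^i\|^2\le4nM^2$. Projection onto $\mathcal K$ does not increase the distance to $x^*$, so
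$$\|x^{i+1}-x^*\|^2\le\|x^i-x^*\|^2-2\eta\langle x^*-x^i,d^i\rangle+4\eta^2nM^2.$$
Summing over $i$ and using $\|x^1-x^*\|^2\le n$ gives, for every outcome,
$$\frac1N\sum_{i=1}^N\langle x^*-x^i,d^i\rangle\le\frac n{2\eta N}+2\eta nM^2=\frac{2nM}{\sqrt N}\le v_0\le f(S).$$
Averaging (8) over $i$ bounds its left side by $\theta(k+3)\,\mathbf E[f(S)]$, as required. ∎

**Theorem 4.** Let $f:2^V\to\mathbb R_+$ be $\gamma$-weakly submodular, not necessarily monotone, with zero order coefficient at least $c>0$. Let $\mathcal I$ be a $p$-independence system, and let $(G,u)$ be a $\Lambda$-majorant from Theorem 1. For every $\epsilon\in(0,1]$, Algorithm 3 with $q=\epsilon\gamma$ returns an independent set $S$ with
$$\frac{f(OPT)}{\mathbf E[f(S)]}\le\frac{(1+\epsilon)^3}{\gamma c}\left(p+\frac{3+\ln(\Lambda/\epsilon)}{\epsilon^2\gamma}\right).$$
In particular, $\epsilon=p^{-1/3}$ gives the ratio $\dfrac p{\gamma c}+O\!\left(\dfrac{p^{2/3}\ln(2p\Lambda)}{\gamma^2c}\right)$.

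*Proof.* Lemma 3 with $\sigma=c$ bounds the ratio by
$$\frac{(1+\epsilon)^2}{\gamma c}\cdot\frac{k+3}{\epsilon\gamma}.$$
Since $\ln(1+\epsilon)\ge\epsilon/(1+\epsilon)$ and $\lambda q=\epsilon^2\gamma(p+1)$,
$$\frac{k+3}{\epsilon\gamma}\le(1+\epsilon)\left[p+1+\frac{\ln(\Lambda/\epsilon)}{\epsilon^2\gamma}+\frac4{(1+\epsilon)\epsilon\gamma}\right].$$
It remains to use $1\le1/(\epsilon^2\gamma)$ and $4/((1+\epsilon)\epsilon)\le2/\epsilon^2$. The last assertion follows from $(1+\epsilon)^3\le1+7\epsilon$. ∎

**Corollary 1.** In Theorem 4, replace the assumption on $c$ by $c_2>0$, and put $L=1+\ln\Lambda$. Algorithm 3 with $\epsilon=1$ and $q=\min\{\gamma,L/(p+1)\}$ has ratio at most
$$\frac{24}{\gamma}\Big(p+1+\frac L\gamma\Big)(8L)^{\log_2(1/c_2)}.$$

*Proof.* Here $\lambda q\le L$, so $k\le1+(2L-1)/\ln2\le3L$. Applying the two-set inequality along a balanced binary tree shows that Lemma 3 holds with
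$$\sigma=c_2^{\lceil\log_2(k+1)\rceil}\ge(8L)^{-\log_2(1/c_2)}.$$
Now use $(1+\gamma q)(1+q/\gamma)\le4$, $k+3\le6L$ and $L/q\le p+1+L/\gamma$. ∎

**Remark.** The leading term in Theorem 4 is that of (1) multiplied by $\gamma\check\gamma(1-\check\alpha)$. By also considering the two greedy sets of Sect. 4.1, we keep their guarantees, which can be better when $\beta$ or $\check\gamma$ is large.

The gap to the greedy guarantees is unbounded. Take $V=V'\cup\{a,b\}$ and $\tau>0$, and let
$$f(A)=\min\{|A\cap V'|,1\}+\mathbf 1[a\in A]+\tau\,\mathbf 1[a,b\in A].$$
One may take $\gamma=c=1/(1+\tau)$. However, $\beta=0$ and $\check\gamma\le1/(r-2)$ for $r\ge3$. For small $\tau$, the greedy bounds are thus infinite and $\Omega(pr)$, whereas Theorem 4 gives $O(p+\log r)$.

## 5 A Matching Lower Bound

**Theorem 5.** Fix $p>1$ and $\gamma,c,\epsilon\in(0,1)$. Suppose that a randomized algorithm has ratio at most $(1-\epsilon)p/(\gamma c)$ over $p$-independence systems, for all monotone $\gamma$-weakly submodular functions with zero order coefficient at least $c$. Then, for infinitely many $n$, it makes $2^{\Omega(n)}$ oracle queries in expectation on some instance with $n$ elements. For $p\ge2$, these instances have $\check\gamma,\beta\ge\kappa$, where $\kappa>0$ depends only on $\gamma$, $c$ and $\epsilon$.

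The objective will reward sets that are spread evenly over many blocks. The constraint will force every set that the algorithm can find to neglect one block.

Let $J\ge2$ be an integer and put $\delta=1/J$. Take $J$ large enough that
$$(1-\delta)p\ge1,\qquad\gamma':=\gamma\exp(\delta)\le1,\qquad c':=c(1+3\delta/\gamma)\le1.$$
Let $a$ be a large integer, and put $K=\lfloor(1-\delta)pa\rfloor\ge a$ and $m=J^2+1$. The ground set consists of blocks $V_1,\dots,V_m$, each of size $2JK$. For $A\subseteq V$ write $A_j=A\cap V_j$. The hidden set $Z$ contains a uniformly random $K$-subset of each block.

**The constraint.** Block $j$ is *admissible* for $A$ if $|A_j|\le a$ or $A_j\subseteq Z$. It is *light* for $A$ if $|A_j|\le\delta a$ or $A_j\subseteq Z$. A set is independent if all its blocks are admissible and at least one is light. This family is down-closed and contains $Z$. Its members have at most $K$ elements in each block.

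**Lemma 4.** This family is a $p$-independence system.

*Proof.* Let $S$ and $T$ be bases of $X$. If $S_j=X_j$ or $|S_j|\ge a$, then $|T_j|\le(1-\delta)p|S_j|$.

Suppose that block $j$ satisfies neither condition, and take $e\in X_j\setminus S$. All blocks are admissible for the dependent set $S+e$, so none is light for it. Hence $j$ is the only light block of $S$, and $|S|\ge(m-1)\delta a=Ja$. There is therefore at most one such $j$, and it satisfies $|T_j|\le pa\le\delta p|S|$. Summing over the blocks gives $|T|\le p|S|$. ∎

**The objective.** For $1\le i\le J$, let $\psi_i(t)=\min\{t,\delta^ia+\delta t\}$. Define
$$y_j(A)=\gamma'|A_j|+\frac{1-\gamma'}J\sum_{i=1}^J\max\{\psi_i(|A_j|),\,|A_j\cap Z|\},$$
$$H(y)=c'\bar y-(1-c')\,J\ln\Big(\frac1m\sum_{j=1}^m\exp(-y_j/J)\Big),\qquad f(A)=H(y(A)),$$
where $\bar y$ is the average of the coordinates of $y$. The function $H$ is concave. For $y\ge0$, Jensen's inequality and a comparison with the largest exponential give
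$$c'\bar y\le H(y)\le\bar y,\qquad H(y)\le c'\bar y+\min_jy_j+J\ln m.\tag{9}$$

**Lemma 5.** The function $f$ is non-negative, monotone and $\gamma$-weakly submodular, and its zero order coefficient is at least $c$. Moreover, $\check\gamma,\beta\ge\gamma c/m$.

*Proof.* Adding a new element of $V_j$ increases $y_j$ by an amount in $[\gamma',1]$ and leaves the other coordinates fixed. We have
$$\partial_jH(y)=\frac{c'}m+(1-c')\frac{\exp(-y_j/J)}{\sum_l\exp(-y_l/J)}\in[c'/m,1].$$
Increasing $y_j$ by at most 1 multiplies this derivative by at least $\exp(-\delta)$. Hence $f_A(e)\ge\gamma\,\partial_jH(y(A))$ for $e\in V_j\setminus A$. For $B$ disjoint from $A$, concavity then gives
$$f_A(B)\le\sum_j|B_j|\,\partial_jH(y(A))\le\frac1\gamma\sum_{e\in B}f_A(e).$$
The marginal value of every new element lies in $[\gamma c/m,1]$, and $f(\emptyset)=0$. This proves all claims except the one on the zero order coefficient.

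For that claim, compare $y_j$ with the monotone submodular function
$$z_j(A)=\gamma'|A_j|+\frac{1-\gamma'}J\sum_{i=1}^J\big[\psi_i(|A_j\setminus Z|)+|A_j\cap Z|\big].$$
Put $t=|A_j|$. The $i$-th bracket is at most $t$. It is also at least the $i$-th maximum in $y_j$, because $\psi_i$ is non-negative and 1-Lipschitz. The difference between the two is bounded as follows.

- If $\delta^ia\ge t$, the maximum equals $t$, so the difference is zero.
- If $\delta^ia\le\delta t$, then $\psi_i(|A_j\setminus Z|)\le2\delta t$, so the difference is at most $2\delta t$.
- At most one index $i$ has $\delta t<\delta^ia<t$, and for it the difference is at most $t$.

Thus $y_j\le z_j\le y_j+3\delta t\le(1+3\delta/\gamma)y_j$. With (9), this yields $c\bar z\le f\le\bar z$.

Take any sets $A^1,\dots,A^s$ with $s\ge2$. Since $\bar z$ is non-negative and submodular,
$$\sum_i\bar z(A^i)\ge\bar z(A^1)+\bar z\Big(\bigcup_{i\ge2}A^i\Big)\ge\bar z\Big(\bigcup_iA^i\Big)+\bar z\Big(\bigcap_iA^i\Big),$$
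where the second step also uses monotonicity. Together with $c\bar z\le f\le\bar z$, this gives $c_s\ge c$. ∎

*Proof of Theorem 5.* Put $b=\delta^Ja$, so that $b=\Omega(n)$. Call $A$ *typical* if $|A_j\cap Z|\le b+\delta|A_j|$ for every $j$.

For a typical $A$, we have $|A_j\cap Z|\le\psi_i(|A_j|)$ for all $i$ and $j$. Also, $A_j\subseteq Z$ implies $|A_j|\le b/(1-\delta)\le\delta a$. So on typical sets, both oracles agree with the *reference oracles* obtained by putting $Z=\emptyset$ in the definitions.

For a fixed $A$,
$$\mathbf E\big[2^{|A_j\cap Z|}\big]=\sum_{X\subseteq A_j}\Pr[X\subseteq Z]\le(1+\delta/2)^{|A_j|}\le2^{\delta|A_j|}.$$
By Markov's inequality, $A$ is atypical with probability at most $m2^{-b}$.

Suppose that the algorithm makes at most $2^{b/4}$ queries in expectation on each instance. Fix its random bits and run it on the reference oracles for at most $2^{b/2}$ queries. These queries, and the output if there is one, do not depend on $Z$. By a union bound they are all typical with probability $1-o(1)$ as $a\to\infty$. In that case the true run agrees with the reference run up to this point. By Markov's inequality, the true run exceeds $2^{b/2}$ queries with probability $o(1)$. Hence the true output $S$ is typical with probability $1-o(1)$.

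A typical independent set $S$ has $|S_j|\le a$ for all $j$, so $y_j(S)\le(\gamma'+2\delta)a$ for all $j$. It also has a block with $y_j(S)\le|S_j|\le\delta a$. By (9),
$$f(S)\le\big[c'(\gamma'+2\delta)+\delta\big]a+J\ln m.$$
Every independent set has value at most $K$, and $f(Z)=K$. As $a\to\infty$, the ratio of the algorithm on some choice of $Z$ is therefore at least
$$\frac{(1-\delta)p}{c'(\gamma'+2\delta)+\delta}-o(1).$$
For large $J$ this exceeds $(1-\epsilon)p/(\gamma c)$, a contradiction.

When $p\ge2$, the choice of $J$ depends only on $\gamma$, $c$ and $\epsilon$. By Lemma 5 we may then take $\kappa=\gamma c/m$. ∎

Since $c$ can be arbitrarily small, we obtain the following.

**Corollary 2.** For every $p>1$ and $\gamma\in(0,1)$, no algorithm with polynomially many queries has a constant ratio for monotone $\gamma$-weakly submodular functions over $p$-independence systems.

## 6 Conclusion

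For fixed $\gamma,c\in(0,1)$, and in the regime $\ln\Lambda=o(p)$, the best ratio that can be guaranteed in terms of $\gamma$ and $c$ with polynomially many queries is $(1+o(1))\,p/(\gamma c)$. The upper bound allows non-monotone functions, and the lower bound holds for monotone ones.

Three questions remain open. We do not know whether the term $\ln\Lambda$ can be removed, or whether the guarantee can be achieved deterministically. We also have not determined the optimal leading coefficient when $\check\gamma$ and $\check\alpha$ are prescribed together with $\gamma$ and $c$.
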